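# Limits to the estimation of the optimal sample fraction for right censored Pareto-type data

Claude

*Autonomous unpublished manuscript*

Let $k_{opt}$ be the number of upper order statistics that minimizes the asymptotic mean squared error of the Nelson–Aalen kernel estimator of the tail index. We determine how well $k_{opt}$ can be estimated, assuming regularly varying tails, a limiting proportion $p>1/2$ of uncensored extremes, and the second-order condition with parameter $\tau_1<0$.

No data-driven rule is consistent at all such distributions. More precisely, a non-increasing function $\pi(t)$ can bound the asymptotic probability of missing $k_{opt}$ by a factor larger than $t$, at each of them, if and only if $\pi(t)\ge\exp(-Mt^M)$ for some $M$. For the tail index itself, in the same pointwise sense, the error can be made $o(k_{opt}^{-1/2})$ with any prescribed limiting probability below one. Probability one cannot be achieved throughout Hall's model. Finally, under a von Mises condition with a known modulus of slow variation and Hall-type censoring, we find the minimax relative error for $k_{opt}$, with its exact constant. All results include complete data.

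**AMS 2020 Subject Classification:** Primary 62G32; 62C20; 62N02.

## 1. Introduction

Let $X$ and $Y$ be independent positive random variables with continuous cumulative distribution functions (cdf's) $F$ and $G$. Under random right censoring, one observes $n$ independent copies $(Z_i,\delta_i)$ of $Z:=\min(X,Y)$ and $\delta:=\mathbb I_{\{X\le Y\}}$. We suppose that $\overline F:=1-F$ and $\overline G:=1-G$ are regularly varying with indices $-1/\gamma_1<0$ and $-1/\gamma_2<0$. The tail $\overline H=\overline F\,\overline G$ of $Z$ then has index $-1/\gamma$, where $1/\gamma:=1/\gamma_1+1/\gamma_2$, and $p:=\gamma/\gamma_1$ is the limiting proportion of uncensored extremes. We also allow complete data, that is $\overline G\equiv1$, $\gamma_2=\infty$ and $p=1$.

Einmahl et al. (2008) adapted Hill's estimator of $\gamma_1$ to this setting. Product-limit versions were studied by Worms and Worms (2014), Beirlant et al. (2019) and Bladt and Rodionov (2023). Guesmia, Necir and Meraghni (2025), henceforth GNM, proposed
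$$
\widehat\gamma_{1,K}:=\sum_{i=1}^k\frac{\delta_{[n-i+1:n]}}{i}\,r_{i,k}\,w_K(r_{i,k})\log\frac{Z_{n-i+1:n}}{Z_{n-k:n}},\qquad r_{i,k}:=\exp\Big\{-\sum_{j=i}^k\frac{\delta_{[n-j+1:n]}}{j}\Big\}.
$$
Here $Z_{i:n}$ are the order statistics, $\delta_{[i:n]}$ their concomitants, $K$ is a kernel on $[0,1]$ and $w_K(s):=(sK(s))'$. Their limit theorem assumes $p>1/2$ and the second-order condition (2.1) below, with parameter $\tau_1$ and rate function $A_1$. It leads to the asymptotic mean squared error
$$
AMSE(k):=\frac{\sigma_K^2}{k}+\mu_K^2A_1^2\big(U_H(n/k)\big),\tag{1.1}
$$
where $U_H$ is the tail quantile function of $H$ and
$$
\mu_K:=\int_0^1s^{-\tau_1}K(s)\,ds,\qquad \sigma_K^2:=\gamma_1^2\int_0^1s^{1-1/p}K^2(s)\,ds.
$$
GNM compute the minimizer $k_{opt}$ of (1.1) in Hall's model. The formula contains unknown parameters, and their simulations select $k$ by the Reiss–Thomas heuristic, as do those of Necir et al. (2026). We ask whether $k_{opt}$ can be recovered from the data under the assumptions of their theorem, and whether any estimator of $\gamma_1$ can beat the rate $k_{opt}^{-1/2}$.

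For Hill's estimator with complete data in Hall's model, consistent estimators of $k_{opt}$ were obtained by Hall and Welsh (1985), Drees and Kaufmann (1998) and Danielsson et al. (2001). The first paper needs prior bounds on the second-order parameter. The second also studies the efficiency of its rule in a wider setting. Bladt et al. (2021) propose a rule for censored data, and Belzile and Davison (2026) review threshold selection.

The available lower bounds concern the tail index and related tail quantities, in the worst case over a class of distributions; see Hall and Welsh (1984), Drees (1998, 2001) and Novak (2014). Adaptive estimation of the tail index is treated by Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer et al. (2025). Lower bounds for estimating an optimal density bandwidth go back to Hall and Marron (1991) and Fan and Marron (1992). We know of no counterpart for $k_{opt}$, even without censoring.

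Our proofs borrow three ideas. The first is to build one bad distribution from infinitely many perturbations, as in the individual lower bounds of Devroye (1983) and Birgé (1986). The second is to intersect confidence intervals, following Lepskii (1990); Devroye et al. (2016) use this to obtain deviation bounds at many levels at once. The third is the extrapolation from two stopping times of Drees and Kaufmann (1998).

Section 2 characterizes the attainable error bounds for $k_{opt}$ and for $\gamma_1$. Section 3 gives the exact minimax error for $k_{opt}$ when a modulus of slow variation is known. The proofs are in Section 4.

## 2. Main results

Fix a bounded probability density $K$ on $[0,1]$. Let $\mathcal S$ be the set of pairs $(F,G)$ as above such that $\gamma_1<\gamma_2$ and, for some $\tau_1<0$ and all $x>0$,
$$
\lim_{t\to\infty}\frac{\overline F(tx)/\overline F(t)-x^{-1/\gamma_1}}{A_1(t)}=x^{-1/\gamma_1}\frac{x^{\tau_1/\gamma_1}-1}{\tau_1\gamma_1},\tag{2.1}
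$$
where $|A_1|$ is regularly varying with index $\tau_1/\gamma_1$. Put
$$
a:=-p\tau_1>0.
$$
The function $A_1$ is determined up to asymptotic equivalence, and we take it continuous and without zeros on $[0,\infty)$. Let $k_{opt}$ minimize (1.1) over the integers $1<k<n$. By Lemma 4.1, different choices of $A_1$ give asymptotically equivalent sequences $k_{opt}$.

We say that $F$ belongs to *Hall's model* if
$$
\overline F(x)=C_1x^{-1/\gamma_1}\big(1+C_2x^{\tau_1/\gamma_1}+o(x^{\tau_1/\gamma_1})\big),\qquad C_1>0,\ C_2\ne0.
$$
In this case $A_1$ is asymptotically a constant times a power.

A *selector* is a sequence $\widehat k=\widehat k_n$ of statistics with values in $\{2,\dots,n-1\}$. It *obeys* a function $\pi$ at $(F,G)$ if
$$
\limsup_{n\to\infty}\mathbf P\big(\widehat k/k_{opt}\notin[1/t,t]\big)\le\pi(t)\quad\text{for all }t>1.
$$
Consistency, $\widehat k/k_{opt}\to1$ in probability, means obeying $\pi\equiv0$.

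**Theorem 2.1.** *Let $\pi:(1,\infty)\to[0,1]$ be non-increasing. Some selector obeys $\pi$ at every pair in $\mathcal S$ if and only if, for some $M\in(0,\infty)$,*
$$
\pi(t)\ge\exp(-Mt^M)\quad\text{for all }t>1.\tag{2.2}
$$
*Moreover, suppose that (2.2) fails. Fix $G$, $\gamma_1<\gamma_2$ and $\tau_1<0$, and let $\widehat k$ obey $\pi$ at $(F,G)$ for every $F$ in Hall's model with these parameters. Then there is an absolutely continuous $F$, with the same $\gamma_1,\tau_1$ and with $(F,G)\in\mathcal S$, under which $\widehat k/k_{opt}$ tends in probability to $0$ along one subsequence and to $\infty$ along another.*

The next result concerns all estimators of the tail index.

**Theorem 2.2.** *(i) For every $M\in(0,\infty)$ there is an estimator $\widehat\gamma_1$ such that, for every pair in $\mathcal S$ and every $t>0$,*
$$
\limsup_{n\to\infty}\mathbf P\big(\sqrt{k_{opt}}\,|\widehat\gamma_1-\gamma_1|>t\big)\le\exp\big\{-M(1+t)^{2+1/a}\big\}.\tag{2.3}
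$$
*(ii) Fix $G$ and $a>0$. Let $\pi:(0,\infty)\to[0,1]$ be non-increasing, and suppose that there is no $M$ for which $\pi$ is everywhere at least the right side of (2.3). Then, for every estimator, there are $t>0$ and an $F$ in Hall's model, with $\gamma_1<\gamma_2$ and $-p\tau_1=a$, for which the left side of (2.3) exceeds $\pi(t)$.*

**Remark 2.1.** No selector is consistent on $\mathcal S$, even if it may use $G$, $\gamma_1$ and $\tau_1$. By Theorem 2.1 and Lemma 4.1, every selector that is consistent on Hall's model satisfies $AMSE(\widehat k)/AMSE(k_{opt})\to\infty$ in probability along a subsequence, at some pair in $\mathcal S$. On the other hand, for each $\epsilon>0$, one selector satisfies $\liminf\mathbf P(|\widehat k/k_{opt}-1|\le x)\ge1-\epsilon$ for all $x>0$ and all pairs in $\mathcal S$.

**Remark 2.2.** Taking $\pi\equiv0$ in Theorem 2.2(ii) shows that no estimator has error $o_{\mathbf P}(k_{opt}^{-1/2})$ throughout Hall's model. So no form of bias reduction improves the rate of GNM on that whole model. Their Gaussian limit can be improved: errors can have tails $\exp(-Mt^{2+1/a})$ with any $M$, and no lighter.

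**Remark 2.3.** The positive statements hold at each fixed distribution. They are not uniform, so they do not conflict with the minimax bounds cited above, and we make no finite-sample claim for them. The negative statements do not require the procedure to behave uniformly.

**Remark 2.4.** We use (1.1) only as a definition. The kernel enters only through the fact that $\sigma_K^2$ and $\mu_K$ are smooth positive functions of the parameters. The case $K\equiv1$, $p=1$ is that of Hill's estimator.

## 3. Optimal sample fraction under a known modulus

The obstacle in Theorem 2.1 is that the slowly varying factor of $A_1$ may become locally constant arbitrarily slowly. We now suppose that a bound on this speed is known.

Let $\omega:[0,\infty)\to(0,\infty)$ be non-increasing and regularly varying, with $\omega(y)\to0$. Fix $L>0$ and a compact rectangle $Q\subset(0,\gamma_2)\times(-\infty,0)$ with non-empty interior. Let $\mathcal F$ consist of all cdf's of the form
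$$
\overline F(e^y)=\exp\Big\{-\frac y{\gamma_1}-\int_0^yh(v)\,dv\Big\},\qquad h(y)=\pm\exp\Big\{\frac{\tau_1y}{\gamma_1}+\ell(y)\Big\},\qquad y\ge0,
$$
where the sign is constant, $(\gamma_1,\tau_1)\in Q$, and $\ell$ is Lipschitz with $|\ell(0)|\le L$ and $|\ell'|\le\omega$ almost everywhere. These cdf's satisfy (2.1), and we use $A_1(x):=-\gamma_1^2h(\log^+x)$ in (1.1). Define
$$
\omega_n:=\omega\Big(\frac{\gamma\log n}{1+2a}\Big),\qquad \psi_n(F):=\frac{8\gamma}{(1+2a)^2}\,\omega_n\log\frac1{\omega_n}.
$$

**Theorem 3.1.** *Fix $G$ with $\overline G(x)=D_1x^{-1/\gamma_2}(1+O(x^{-c}))$ for some $D_1,c>0$; complete data are allowed. For $0<z<1$, every selector satisfies*
$$
\liminf_{n\to\infty}\ \sup_{F\in\mathcal F}\mathbf P\big(|\widehat k/k_{opt}-1|>z\psi_n(F)\big)\ge\tfrac12.
$$
*There is a selector, depending only on $\omega$ and $K$, for which this supremum tends to zero for every $z>1$.*

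For example, take $\omega(y)=b/(1+y)$, which allows factors $(1+\log x)^{s}$ with $|s|\le b$ in $A_1$. The best attainable relative error is then
$$
\psi_n(F)\sim\frac{8b}{1-2p\tau_1}\,\frac{\log\log n}{\log n}.
$$

## 4. Proofs

### 4.1. Preliminary results

Put
$$
\alpha:=1/\gamma_1,\qquad\beta:=-\tau_1/\gamma_1,\qquad\nu:=1/\gamma,\qquad\chi:=\nu+2\beta,\qquad\kappa:=\frac{\sigma_K^2}{2a\mu_K^2}.
$$
Then $a=\beta/\nu$ and $\chi/\beta=2+1/a$. The parameter $\xi:=(\alpha,\beta,\nu)$ lies in the open set $\mathcal P:=\{\xi\in(0,\infty)^3:\nu<2\alpha\}$, on which $\kappa$ is smooth and positive. The letters $c,C$ denote positive constants that may change from line to line.

We use two standard facts (Bingham et al., 1987, Theorems 1.5.6 and 3.1.16). The first is Potter's bound: if $f>0$ is regularly varying with index $r$, then, as $\min(y,v)\to\infty$,
$$
\log f(e^{y})-\log f(e^{v})=r(y-v)+o(1)(1+|y-v|).
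$$
The second is that (2.1) holds locally uniformly in $x$.

**Lemma 4.1.** *Let $(F,G)\in\mathcal S$. Suppose that, possibly along a subsequence, $y_n\to\infty$ and*
$$
n\overline H(e^{y_n})A_1^2(e^{y_n})\to\kappa.\tag{4.1}
$$
*Then $k_{opt}\sim k_n:=n\overline H(e^{y_n})$. Moreover, if $AMSE(k)/AMSE(k_{opt})$ stays bounded, so does $|\log(k/k_{opt})|$.*

*Proof.* We have $k_n\to\infty$ and $k_n/n\to0$. Write $u=k/k_n$ and $y=\log U_H(n/k)$, so that $k=n\overline H(e^y)$. Then
$$
\frac{k_nAMSE(k)}{\sigma_K^2}=\frac1u+\frac{1+o(1)}{2a}\,\frac{A_1^2(e^y)}{A_1^2(e^{y_n})},\tag{4.2}
$$
where the $o(1)$ does not depend on $k$ and vanishes if (4.1) is an equality. At $k=\lceil k_n\rceil$, the right side tends to $1+1/(2a)$.

Suppose that (4.2) is bounded. Its first term forces $y\le y_n+O(1)$. Its second term forces $y\ge y_n-O(1)$, by Potter's bound and because $A_1$ has no zeros. Hence $\log u$ is bounded. On such a range, (4.2) converges uniformly to $1/u+u^{2a}/(2a)$, whose unique minimum is at $u=1$. ∎

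Unless stated otherwise, $y_n$ is the largest root of $n\overline H(e^y)A_1^2(e^y)=\kappa$. It exists for large $n$, and $y_n\sim\chi^{-1}\log n$.

Say that $F$ has *hazard* $\lambda$ if $\overline F(e^y)=\exp(-\int_0^y\lambda)$ for $y\ge0$. Suppose that $\lambda=\alpha+h$, where $h(y+v)/h(y)\to e^{-\beta v}$ locally uniformly in $v$. Integration shows that (2.1) holds with $A_1(e^y)\sim-\gamma_1^2h(y)$. If $e^{\beta y}h(y)$ has a finite nonzero limit, then $F$ is in Hall's model.

**Lemma 4.2.** *Let $F,F^*$ have hazards $\lambda,\lambda^*$ that are bounded and bounded away from zero. Let $\mathbf P,\mathbf P^*$ be the laws of the samples of size $n$ censored by the same $G$. Their Kullback–Leibler divergence $\mathcal K:=KL(\mathbf P^*\|\mathbf P)$ satisfies*
$$
\mathcal K\le n\int_0^\infty\overline H^*(e^y)\frac{(\lambda^*(y)-\lambda(y))^2}{\lambda(y)}\,dy,\tag{4.3}
$$
*and, for every event $E$,*
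$$
\mathbf P^*(E)\le\frac{\mathcal K+\log2}{\log(1/\mathbf P(E))}.\tag{4.4}
$$
*If two cdf's agree on $(0,e^b]$, the total variation distance between the corresponding sample laws is at most $n\overline F(e^b)$.*

*Proof.* The log-likelihood ratio of one observation is $\delta\log(\lambda^*/\lambda)(\log Z)-\int_0^{\log^+Z}(\lambda^*-\lambda)$. Its mean under $F^*$ is
$$
\int_0^\infty\overline H^*(e^y)\{\lambda^*\log(\lambda^*/\lambda)-\lambda^*+\lambda\}(y)\,dy.
$$
The inequality $x\log x-x+1\le(x-1)^2$ gives (4.3). Restricting both laws to $\{E,E^c\}$ gives $\mathcal K\ge\mathbf P^*(E)\log(1/\mathbf P(E))-\log2$. For the last assertion, couple the lifetimes so that they coincide unless they exceed $e^b$. ∎

Our procedures use occurrence-exposure rates. For integers $j\ge1$, let
$$
\widehat m_j:=\sum_{i=1}^n\mathbb I_{\{\log Z_i>j\}},\qquad N_j:=\sum_{i=1}^n\delta_i\mathbb I_{\{j<\log Z_i\le j+1\}},\qquad S_j:=\sum_{i=1}^n\min\{(\log Z_i-j)_+,1\},
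$$
and set
$$
\widehat\lambda_j:=N_j/S_j,\qquad\widehat\Delta_j:=\widehat\lambda_j-\widehat\lambda_{j+1},\qquad\widehat R_j:=\widehat m_j\widehat\Delta_j^2.
$$
Their population versions are $m_j:=n\overline H(e^j)$, $\lambda_j:=\mathbf EN_j/\mathbf ES_j$, $\Delta_j:=\lambda_j-\lambda_{j+1}$ and $R_j:=m_j\Delta_j^2$. Define the events
$$
\mathcal E_j(\eta):=\big\{|\widehat m_j/m_j-1|\le\eta,\ \ |\widehat\lambda_i-\lambda_i|\le\eta|\Delta_j|\text{ for }i=j,j+1\big\}.
$$
Finally, put $j_0:=\lceil\sqrt{\log n}\,\rceil$ and
$$
c_0:=\alpha^2\,\frac{\int_0^1e^{-(\nu+\beta)v}dv}{\int_0^1e^{-\nu v}dv},\qquad\varrho(\xi):=\kappa c_0^2(1-e^{-\beta})^2.
$$

**Lemma 4.3.** *Let $(F,G)\in\mathcal S$, with $\xi$ in a compact set $\Theta\subset\mathcal P$. As $j\to\infty$,*
$$
\lambda_j-\alpha\sim-c_0A_1(e^j),\qquad\Delta_j\sim(1-e^{-\beta})(\lambda_j-\alpha).\tag{4.5}
$$
*There are $c,C$ depending only on $\Theta$ such that, for all large $n$, all integers $J\ge j_0$ and all $0<\eta\le1$,*
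$$
\mathbf P\Big(\bigcup_{j=j_0}^J\mathcal E_j(\eta)^c\Big)\le C\exp(-c\eta^2R_J).\tag{4.6}
$$

*Proof.* Let $\Lambda(y)=-\log\overline F(e^y)$ and, for $0\le v\le1$,
$$
g_j(v)=\frac{\Lambda(j+v)-\Lambda(j)-\alpha v}{A_1(e^j)},\qquad q_j(v)=\frac{\overline H(e^{j+v})}{\overline H(e^j)}.
$$
We have $\mathbf EN_j=n\int_j^{j+1}\overline H(e^y)\,d\Lambda(y)$ and $\mathbf ES_j=n\int_j^{j+1}\overline H(e^y)\,dy$. Therefore
$$
\lambda_j-\alpha=A_1(e^j)\int_0^1q_j\,dg_j\Big/\int_0^1q_j\,dv.\tag{4.7}
$$
Uniformly in $v$, $q_j(v)\to e^{-\nu v}$ and $g_j(v)\to g(v):=-\alpha^2(1-e^{-\beta v})/\beta$. Since $q_j$ is monotone, integration by parts gives $|\int q_j\,d(g_j-g)|\le2\|g_j-g\|_\infty$. This proves (4.5).

Each of $\widehat m_j,N_j,S_j,N_{j+1},S_{j+1}$ is a sum of independent $[0,1]$-valued variables and has variance at most $m_j$. By Bernstein's inequality, for $x\le1$ all five lie within $xm_j$ of their means, except with probability at most $10\exp(-m_jx^2/3)$. For large $j$ and $i=j,j+1$, we have $\mathbf ES_i\ge cm_j$ and $\lambda_i\le2\alpha$. Taking $x$ to be a small multiple of $\eta|\Delta_j|$ gives
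$$
\mathbf P(\mathcal E_j(\eta)^c)\le10\exp(-c\eta^2R_j).
$$
As $R_j/R_{j+1}\to e^\chi$, we have $R_{J-i}\ge(1+\chi i/2)R_J$ whenever $J-i\ge j_0$ and $n$ is large. Summing over $i$ gives (4.6) if $c\eta^2R_J\ge1$. Otherwise (4.6) is trivial with $C\ge e$. ∎

### 4.2. Proof of the lower bound in Theorem 2.1

Suppose that (2.2) fails. Since $\pi$ is non-increasing, for every $M$ there are arbitrarily large $t$ with $\pi(t)<\exp(-Mt^M)$. In particular $\pi(t)<1$ for some $t$, so the last assertion of the theorem implies that (2.2) is necessary. We prove that assertion.

For a Lipschitz function $\ell$ with $|\ell'|\le\beta/2$, let $F_\ell$ have hazard $\alpha+h$, where $h(y)=e^{-\beta y+\ell(y)}$. Take $A_1(e^y)=-\gamma_1^2h(y)$ to define $y_n(\ell)$ and $k_n(\ell)$. The function $\overline H(e^y)h^2(y)$ is strictly decreasing, so $y_n(\ell)$ and $k_n(\ell)$ do not change when $\ell$ is modified to the right of $y_n(\ell)$.

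**One perturbation.** Let $\ell$ be eventually constant, so that $F_\ell$ is in Hall's model. Fix $0<\epsilon\le\beta/2$, a sign $s\in\{-1,1\}$ and $t>1$. With $y_n=y_n(\ell)$, put
$$
w=\frac{\chi\log t}{\nu\epsilon},\qquad z=y_n-2w,\qquad\ell^*(y)=\ell(y)+s\epsilon\min\{(y-z)_+,w\}.
$$
As $n\to\infty$, we have $\overline F_{\ell^*}/\overline F_\ell\to1$ uniformly. So for fixed $v>-w$, the left side of (4.1), computed under $F_{\ell^*}$ at $y_n+v$, tends to $\kappa\exp(-\chi v+2s\epsilon w)$. Since $2\epsilon<\chi$, it follows that
$$
y_n(\ell^*)-y_n\to\frac{2s\epsilon w}\chi,\qquad\frac{k_n(\ell^*)}{k_n(\ell)}\to t^{-2s}.\tag{4.8}
$$
The two hazards agree on $[0,z]$ and differ by at most $e^{\epsilon w}h$ beyond $z$. By (4.3),
$$
\limsup_n\mathcal K\le\limsup_n\frac{e^{2\epsilon w}}{2\alpha\beta}\,n\overline H(e^z)h^2(z)\le Ce^{3\chi w}=Ct^{3\chi^2/(\nu\epsilon)},
$$
where $C$ does not depend on $t$.

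Choose $M>\max\{3\chi^2/(\nu\epsilon),(C+1)/\epsilon\}$, and then $t$, as large as we wish, with $\pi(t)<\exp(-Mt^M)$. Let $E$ be the event $\{\widehat k/k_{opt}\notin[1/t,t]\}$, with $k_{opt}$ computed under $F_\ell$. For large $n$, its probability under $F_\ell$ is below $\exp(-Mt^M)$. By (4.4), its probability under $F_{\ell^*}$ is then below $\epsilon$. Lemma 4.1 and (4.8) give, for all large $n$,
$$
\mathbf P_{F_{\ell^*}}\Big(\big(\widehat k/k_n(\ell^*)\big)^s\ge t/2\Big)\ge1-\epsilon.\tag{4.9}
$$
The function $\ell^*$ is again eventually constant.

**Iteration.** Start from $\ell_0=0$ and $b_0=n_0=1$. At stage $i\ge1$, perturb $\ell_{i-1}$ using $\epsilon_i=\min(\beta/2,1/i)$, $s_i=(-1)^i$ and $t_i\ge2i$. Take $n_i>n_{i-1}$ so large that (4.9) holds and $z>b_{i-1}$. Call the result $\ell_i$. Then choose
$$
b_i>1+\max\{y_{n_i}(\ell_{i-1}),y_{n_i}(\ell_i)\}\quad\text{with}\quad n_ie^{-\alpha b_i}\le1/i.
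$$

The limit $\ell_\infty$ agrees with $\ell_i$ on $[0,b_i]$. The perturbations have nonzero slope on disjoint intervals, so $\ell_\infty'(y)\to0$. Hence $(F_{\ell_\infty},G)\in\mathcal S$, with the prescribed $\gamma_1$ and $\tau_1$.

We also have $k_{n_i}(\ell_\infty)=k_{n_i}(\ell_i)$. By the last part of Lemma 4.2, under $F_{\ell_\infty}$ and at sample size $n_i$,
$$
\big(\widehat k/k_{n_i}(\ell_\infty)\big)^{s_i}\ge i
$$
with probability at least $1-2/i$. Since $k_{opt}\sim k_n(\ell_\infty)$, the odd and the even stages give the two subsequences. ∎

### 4.3. Proof of Theorem 2.2(ii)

Suppose that some estimator satisfies the bound $\pi$ at every $F$ described in (ii). As before, for every $M$ there are arbitrarily large $t$ with $\pi(t)<\exp(-Mt^{2+1/a})$.

We use hazards of the form
$$
\lambda(y)=\alpha+e^{-\beta y}(1+r(y)),\qquad\alpha>1/\gamma_2,\qquad\beta=a(\alpha+1/\gamma_2),\tag{4.10}
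$$
where $\|r\|_\infty\le1/2$ and $r(y)\to0$. They belong to Hall's model and have the prescribed value of $a$. Define $y_n$ and $k_n$ using $A_1(e^y)=-\gamma_1^2e^{-\beta y}$, so that $e^{-\beta y_n}=\alpha^2\sqrt{\kappa/k_n}$.

**One perturbation.** Let $r$ have compact support. Fix a small $\epsilon>0$ and a large $t$. Define $w>0$ by $e^{\beta w}=3t/(\epsilon\sqrt\kappa)$, and put
$$
z=y_n-w,\qquad d=\epsilon e^{-\beta z}=\frac{3t\alpha^2}{\sqrt{k_n}},\qquad\alpha^*=\alpha+d,\qquad\beta^*=\beta+ad.
$$
Note that $d\,y_n\to0$. Let $\lambda^*=\lambda$ on $[0,z]$, and $\lambda^*(y)=\alpha^*+e^{-\beta^*y}$ for $y>z$. Then $\lambda^*$ has the form (4.10), with $r^*=0$ beyond $z$ and
$$
1+r^*(y)=e^{ady}\big(1+r(y)-de^{\beta y}\big),\qquad 0\le y\le z.
$$
Hence $\|r^*-r\|_\infty\le2\epsilon$ for large $n$.

For large $n$ and $y>z$, we have
$$
|\lambda^*(y)-\lambda(y)|\le d(1+aye^{-\beta y})\le2d,\qquad\overline H^*(e^y)\le\overline H(e^z)e^{-\alpha(y-z)}.
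$$
So (4.3) gives
$$
\limsup_n\mathcal K\le\lim_n\frac{4d^2}{\alpha^2}\,n\overline H(e^z)=36\alpha^2t^2e^{\nu w}=C\epsilon^{-1/a}t^{2+1/a},
$$
where $C$ does not depend on $t$.

Take $M>(C\epsilon^{-1/a}+1)/\epsilon$, and then $t$, as large as we wish, with $\pi(t)<\exp(-Mt^{2+1/a})$. Apply (4.4) to the event $\{\sqrt{k_{opt}}\,|\widehat\gamma_1-\gamma_1|>t\}$, defined with the unperturbed parameters. Since $\gamma_1-1/\alpha^*\sim3t/\sqrt{k_n}$, we get for all large $n$
$$
\mathbf P^*\big(\sqrt{k_n}\,(\widehat\gamma_1-1/\alpha^*)\ge t\big)\ge1-\epsilon.\tag{4.11}
$$

**Iteration.** Start from any $\alpha_0>1/\gamma_2$, with $r_0=0$ and $b_0=n_0=1$. At stage $i$, perturb $F_{i-1}$ using $\epsilon_i=2^{-i-2}$ and $t_i\ge i$ to obtain $F_i$. Write $y^{(i)},k^{(i)},d_i$ for the values of $y_n,k_n,d$ at $n=n_i$. Choose $n_i>n_{i-1}$ so large that the bounds above hold, $z>b_{i-1}$ and $d_iy^{(i)}\le2^{-i}$. Then choose $b_i>y^{(i)}+1$ with $n_ie^{-\alpha_0b_i}\le1/i$.

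The $\alpha_i$ increase to a finite limit $\alpha_\infty$. The compactly supported functions $r_i$ converge uniformly to a function $r_\infty$, with $\|r_\infty\|_\infty\le1/2$ and $r_\infty(y)\to0$. Thus the limit $F_\infty$ has a hazard of the form (4.10), and it agrees with $F_i$ on $(0,e^{b_i}]$.

We next identify its optimal sample fraction. Since $y^{(i)}$ increases,
$$
(\beta_\infty-\beta_{i-1})y^{(i)}\le a\sum_{j\ge i}2^{-j}\to0,\qquad\Big|\log\frac{\overline H_\infty(e^{y^{(i)}})}{\overline H_{i-1}(e^{y^{(i)}})}\Big|\le2d_iy^{(i)}\to0.
$$
By the continuity of $\kappa$, the points $y^{(i)}$ satisfy (4.1) for $F_\infty$ along $(n_i)$. Lemma 4.1 therefore gives $k_{opt}\sim k^{(i)}$.

Finally, $1/\alpha_\infty\le1/\alpha_i$. By (4.11) and the last part of Lemma 4.2, $\sqrt{k_{opt}}(\widehat\gamma_1-1/\alpha_\infty)\to\infty$ in probability along $(n_i)$ under $F_\infty$. This contradicts the bound $\pi$ at any $t$ with $\pi(t)<1$. ∎

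### 4.4. Proof of the upper bounds in Theorems 2.1 and 2.2

Put $\theta:=\log k_{opt}$. In Steps 1 and 2, $\xi$ lies in a known compact set $\Theta\subset\mathcal P$, and the constants depend only on $\Theta$. How large $n$ must be may depend on $(F,G)$. Estimators take a fixed default value whenever they are undefined.

**Step 1: intersecting intervals.** Define
$$
\widehat\alpha=\widehat\lambda_{j_0},\qquad\widehat\beta=\log|\widehat\Delta_{j_0}/\widehat\Delta_{j_0+1}|,\qquad\widehat\nu=\log(\widehat m_{j_0}/\widehat m_{j_0+1}).
$$
Since $R_{j_0+1}=n^{1-o(1)}$, Lemma 4.3 shows that $\widehat\xi:=(\widehat\alpha,\widehat\beta,\widehat\nu)\to\xi$ in probability. For $j\ge j_0$, set
$$
\widehat\theta_j=\log\widehat m_j-\frac{\widehat\nu}{\widehat\nu+2\widehat\beta}\log\frac{\widehat R_j}{\varrho(\widehat\xi)},\qquad\widehat\alpha_j=\widehat\lambda_j-\frac{\widehat\Delta_j}{1-e^{-\widehat\beta}}.
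$$
For $0<\eta\le1$, let $I_j$ be the closed interval with centre $\widehat\theta_j$ and radius $\eta(1+|\log\widehat R_j|)$. Let $\widetilde I_j$ have centre $\widehat\alpha_j$ and radius $\eta|\widehat\Delta_j|$.

Write $s_j=1+|y_n-j|$. Potter's bound, Lemma 4.1 and (4.5) give, uniformly in $j\ge j_0$,
$$
\log m_j=\theta+\nu(y_n-j)+o(s_j),\qquad\log\frac{R_j}{\varrho(\xi)}=\chi(y_n-j)+o(s_j).\tag{4.12}
$$
On $\mathcal E_j(\eta')$ with $\eta'\le1/8$, we have $|\log(\widehat m_j/m_j)|\le2\eta'$ and $|\log(\widehat R_j/R_j)|\le10\eta'$. On this event, therefore, $cs_j\le1+|\log\widehat R_j|\le Cs_j$, and
$$
|\widehat\theta_j-\theta|\le12\eta'+o_{\mathbf P}(1)s_j,\qquad|\widehat\alpha_j-\alpha|\le(C\eta'+o_{\mathbf P}(1))|\Delta_j|.
$$
The $o_{\mathbf P}(1)$ terms do not depend on $j$. Take $\eta'$ to be a small multiple of $\eta$. Then, outside one event of vanishing probability, $\mathcal E_j(\eta')$ implies $\theta\in I_j$ and $\alpha\in\widetilde I_j$, for every $j\ge j_0$.

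Find the largest $j\le n$ such that $I_{j_0},\dots,I_j$ are all defined and have a common point. Let $\theta^{(\eta)}$ be the midpoint of their intersection. Apply the same rule to the $\widetilde I_j$, and let $g^{(\eta)}$ be the reciprocal of the resulting midpoint.

Fix $w\ge0$ and put $J=\lfloor y_n-w\rfloor$. If all intervals with indices up to $J$ contain their targets, the two midpoints lie in $I_J$ and $\widetilde I_J$. By (4.12), for large $n$,
$$
R_J\ge ce^{\chi w},\qquad s_J\le2+w,\qquad\sqrt{k_{opt}}\,|\Delta_J|\le Ce^{\beta w}.
$$
Hence (4.6) shows that each of the events
$$
\big\{|\theta^{(\eta)}-\theta|>C\eta(1+w)\big\},\qquad\big\{\sqrt{k_{opt}}\,|g^{(\eta)}-\gamma_1|>C\eta e^{\beta w}\big\}
$$
has probability at most $C\exp(-c\eta^2e^{\chi w})+o(1)$.

Given $M\ge1$, let $x\ge1/M$ and let $\eta$ be small. For the first event take $w=x/(C\eta)-1$. Then
$$
\eta^2e^{\chi w}\ge\eta^2e^{2cx/\eta}\ge\big(\eta^2e^{c/(M\eta)}\big)e^{cx/\eta}.
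$$
For the second take $e^{\beta w}=x/(C\eta)$. Then $\eta^2e^{\chi w}\ge c\eta^{-1/a}x^{2+1/a}$. Both $\eta^2e^{c/(M\eta)}$ and $\eta^{-1/a}$ tend to infinity as $\eta\downarrow0$. So a small enough $\eta=\eta(M,\Theta)$ yields estimators $\theta_M$ and $g_M$ such that, for all $x\ge1/M$,
$$
\limsup_n\mathbf P(|\theta_M-\theta|>x)\le\exp(-Me^{Mx}),\tag{4.13}
$$
$$
\limsup_n\mathbf P\big(\sqrt{k_{opt}}\,|g_M-\gamma_1|>x\big)\le\exp\{-M(1+x)^{2+1/a}\}.\tag{4.14}
$$

**Step 2: extension to all $x>0$.** Let $B\ge6$ and $M_i=2^iB$. Put $\overline\theta_0=\theta_B$. For $i=1,\dots,n$, let $\overline\theta_i$ be the point of $[\overline\theta_{i-1}-2^{-i},\overline\theta_{i-1}+2^{-i}]$ nearest to $\theta_{M_i}$.

Fix an integer $I$, and suppose that $|\theta_{M_i}-\theta|\le1/M_i$ for $0\le i\le I$. Consecutive estimators then differ by at most $3/M_i\le2^{-i}$. Thus $\overline\theta_I=\theta_{M_I}$ and $|\overline\theta_n-\theta|\le2^{1-I}$. As $I$ is arbitrary, (4.13) gives
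$$
\limsup_n\mathbf P(|\overline\theta_n-\theta|>x)\le\sum_{i\ge0}e^{-M_i}\le2e^{-B}\quad\text{for every }x>0.
$$
We always have $|\overline\theta_n-\theta_B|\le1$. So for $x\ge2$ the same upper limit is at most $\exp(-Be^{Bx/2})$. For $B$ large enough, these two bounds give (4.13) for $\overline\theta_n$ and all $x>0$.

Let $\widehat k$ be the element of $\{2,\dots,n-1\}$ nearest to $e^{\overline\theta_n}$. Rounding does not affect the bound, because $k_{opt}\to\infty$, $k_{opt}/n\to0$ and the bound is continuous in $x$. Thus $\widehat k$ obeys $\exp(-Mt^M)$.

For the tail index, take a selector $\widehat k$ that obeys $\exp(-Bt^B)$. Repeat the construction with the $g_{M_i}$, using the radii $2^{-i}\widehat k^{-1/2}$, and call the result $\overline g_n$. Suppose that $\widehat k/k_{opt}\in[1/4,4]$ and that $\sqrt{k_{opt}}|g_{M_i}-\gamma_1|\le1/M_i$ for $i\le I$. Then $\overline g_I=g_{M_I}$, because $B\ge6$, and so $\sqrt{k_{opt}}|\overline g_n-\gamma_1|\le3\cdot2^{-I}$. Hence, for $\overline g_n$, the left side of (4.14) is at most $3e^{-B}$ for every $x>0$.

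Moreover $|\overline g_n-g_B|\le\widehat k^{-1/2}$. For $x\ge4$, that left side is therefore also at most
$$
\exp\{-B(1+x/2)^{2+1/a}\}+\exp\{-B(x/2)^{2B}\}.
$$
Since $1/a$ is bounded on $\Theta$, a large $B$ gives (4.14) for all $x>0$.

**Step 3: removing the compact set.** Exhaust $\mathcal P$ by compact sets $\Theta_i$, each contained in the interior of the next. Let $\widehat\imath$ be the first index with $\widehat\xi\in\Theta_i$, and use the procedures of Step 2 for $\Theta_{\widehat\imath}$ and $M+1$. Let $i_0$ be the first index with $\xi\in\Theta_i$. Then $\mathbf P(\widehat\imath\in\{i_0,i_0+1\})\to1$, and both of these sets contain $\xi$. A union bound costs a factor $2$, which is absorbed on passing from $M+1$ to $M$. This proves the sufficiency of (2.2) and Theorem 2.2(i). ∎

### 4.5. Proof of Theorem 3.1

All estimates in this subsection are uniform over $\mathcal F$. Note that
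$$
\omega_n=\omega(\chi^{-1}\log n),\qquad\psi_n=\frac{4\nu\omega_nw_n}{\chi},\quad\text{where } w_n:=\frac2\chi\log\frac1{\omega_n}.
$$
Regular variation of $\omega$ gives $\omega_n\ge(\log n)^{-C}$. It also gives $\omega(y)\sim\omega_n$ when $y\sim\chi^{-1}\log n$.

**Deterministic estimates.** Since $\ell(y)=o(y)$,
$$
\log\overline H(e^y)=c_F-\nu y+O(e^{-cy}),\qquad c_F=O(1).\tag{4.15}
$$
Put $\phi(y)=\log\{n\overline H(e^y)A_1^2(e^y)/\kappa\}$. Then $\phi(y)=\log n-\chi y+o(y)$ and $\phi(y_n)=0$. For $y,v\sim\chi^{-1}\log n$, the bound $|\ell'|\le\omega$ gives
$$
|\phi(y)-\phi(v)+\chi(y-v)|\le(2+o(1))\,\omega_n|y-v|+O(n^{-c}).\tag{4.16}
$$
In (4.7), we have $h(j+v)/h(j)=e^{-\beta v}(1+O(\omega(j)))$ for $0\le v\le2$. So both equivalences in (4.5) have relative error $O(\omega(j))$. Consequently (4.6) holds uniformly, and
$$
\log\{R_j/\varrho(\xi)\}=\phi(j)+O(\omega(j)).\tag{4.17}
$$

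Let $u=k_{opt}/k_n$. The proof of Lemma 4.1 shows that $\log u$ is bounded. On this range, the ratio in (4.2) equals $u^{2a}\{1+O(\omega_n|\log u|+n^{-c})\}$, while
$$
\frac1u+\frac{u^{2a}}{2a}\ge1+\frac1{2a}+c\log^2u.
$$
Comparing with $k=\lceil k_n\rceil$, and using $k_n\ge n^c$, we get $\log^2u\le C(\omega_n|\log u|+n^{-c})$. Therefore
$$
\log(k_{opt}/k_n)=O(\omega_n)=o(\psi_n).\tag{4.18}
$$

**Lower bound.** Fix an interior point of $Q$. Let $y_n,k_n$ correspond to $h(y)=e^{-\beta y}$. Put
$$
\epsilon=\omega(y_n+1)\sim\omega_n,\qquad w=\frac1\chi\log\frac{1}{\epsilon^2\log(1/\epsilon)}\sim w_n,\qquad b=y_n-w.
$$
Define $F_\pm$ with the same $\alpha$, with $\beta_\pm=\beta\mp\epsilon$, with $\ell_\pm(0)=0$ and with
$$
\ell_\pm'=\mp\epsilon\ \text{ on }[0,b],\qquad\ell_\pm'=\pm\epsilon\ \text{ on }(b,y_n+1],\qquad\ell_\pm'=0\ \text{ beyond }y_n+1.
$$
Take $h_\pm>0$. Both cdf's belong to $\mathcal F$ for large $n$, because $\omega$ is non-increasing.

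We have $h_\pm=h$ on $[0,b]$, and for $y>b$,
$$
|h_+(y)-h_-(y)|\le4\epsilon(y-b)e^{2\epsilon(y-b)}h(y).
$$
By (4.3), the divergence between the two sample laws is at most
$$
C\epsilon^2n\overline H(e^b)h^2(b)\le C\epsilon^2e^{\chi w}\to0.
$$
By Pinsker's inequality, their total variation distance tends to zero.

On $[b,y_n+1]$ we have $h_\pm(y)=h(y)e^{\pm2\epsilon(y-b)}$. Also $\kappa_\pm=\kappa(1+O(\epsilon))$ and $\overline H_\pm/\overline H=1+O(n^{-c})$. So, for $|y-y_n|\le1$,
$$
\phi_\pm(y)=-\chi(y-y_n)\pm4\epsilon w+O(\epsilon).
$$
As $\epsilon w\to0$, the roots are $y_n\pm4\epsilon w/\chi+O(\epsilon)$. By (4.15) and (4.18),
$$
\log\{k_{opt}(F_\pm)/k_n\}=\mp(1+o(1))\psi_n.
$$
For $z<1$, the two events $\{|\widehat k/k_{opt}(F_\pm)-1|\le z\psi_n(F_\pm)\}$ are therefore eventually disjoint. One of them has probability at most $1/2+o(1)$ under its own law.

**Upper bound.** Put $T=\omega(\log n)^{-2}$, which is of order $\omega_n^{-2}$. Let $J_1$ and $J_2$ be the first integers $j\ge j_0$ with $\widehat R_j\le T^2$ and with $\widehat R_j\le T$, respectively. Define
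$$
\check\nu=\frac{\log(\widehat m_{J_1}/\widehat m_{J_2})}{J_2-J_1},\qquad\check\chi=\frac{\log(\widehat R_{J_1}/\widehat R_{J_2})}{J_2-J_1},\qquad\check\xi=\Big(\widehat\lambda_{J_2},\frac{\check\chi-\check\nu}2,\check\nu\Big).
$$
Let $\widehat k$ be the element of $\{2,\dots,n-1\}$ nearest to $\widehat m_{J_2}e^{-\check\nu\check w}$, where
$$
\check w=\check\chi^{-1}\log\{\widehat R_{J_2}/\varrho(\check\xi)\}.
$$

Let $J$ be the first $j\ge j_0$ with $R_j\le T/2$. Then $R_J$ is of order $T$. Applying (4.6) with $\eta=x\omega_n$, for large fixed $x$, gives
$$
\max_{j_0\le j\le J}\Big\{\Big|\log\frac{\widehat R_j}{R_j}\Big|+\Big|\log\frac{\widehat m_j}{m_j}\Big|+\frac{|\widehat\lambda_j-\lambda_j|}{|\Delta_j|}\Big\}=O_{\mathbf P}(\omega_n).\tag{4.19}
$$
With probability tending to one, it follows that $J_1<J_2\le J$, that $R_{J_1}$ is of order $T^2$, and that $R_{J_2}$ is of order $T$. By (4.17), both indices are then asymptotic to $\chi^{-1}\log n$. By (4.16), both $J_2-J_1$ and $y_n-J_2$ equal $(1+o_{\mathbf P}(1))w_n$.

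Since $w_n\to\infty$, relations (4.15)–(4.17) and (4.19) give
$$
\check\nu-\nu=o_{\mathbf P}(\omega_n),\qquad|\check\chi-\chi|\le(2+o_{\mathbf P}(1))\omega_n,\qquad\widehat\lambda_{J_2}-\alpha=O_{\mathbf P}(n^{-c}).
$$
As $\varrho$ is smooth, $\log\{\varrho(\check\xi)/\varrho(\xi)\}=O_{\mathbf P}(\omega_n)$. Hence $\check\chi\check w=\phi(J_2)+O_{\mathbf P}(\omega_n)$. By (4.16), $\phi(J_2)$ differs from $\chi(y_n-J_2)$ by at most $(2+o_{\mathbf P}(1))\omega_nw_n$. Adding the effect of the error in $\check\chi$, we obtain
$$
|\check w-(y_n-J_2)|\le(4+o_{\mathbf P}(1))\,\omega_nw_n/\chi.
$$
Finally, (4.15) gives $\log k_n=\log m_{J_2}-\nu(y_n-J_2)+O_{\mathbf P}(n^{-c})$. Together with (4.18) and (4.19), this yields
$$
|\log(\widehat k/k_{opt})|\le(1+o_{\mathbf P}(1))\psi_n.
$$
Since $\psi_n\to0$, the same bound holds for $|\widehat k/k_{opt}-1|$. ∎
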